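# Convex Teacher-Forced Losses with Nested Sparsemax Normalization for Bayes Optimal Beam Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that beam search can be made Bayes optimal by a convex loss which is evaluated only along the reference sequence. The loss applies a hinge to a nested sequence of sparsemax thresholds. For every distribution and every beam width $m$, the top-$m$ regret of beam search is at most the excess risk of this loss. On a binary tree with $2^T$ outputs, training reads $T$ logits, decoding reads at most $mT$ logits, and the optimal loss values lie in an interval of length $mT+1$. We then prove lower bounds. A convex loss which is a sum over prefixes, such as the cross-entropy, can be consistent only if its decoder reads $2^T-1$ numbers. Among convex teacher-forced losses with one logit per node and the same regret bound, the length $T+1$ is exactly optimal for greedy decoding, and linear growth in $m$ is necessary for every decoder.

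## I. Introduction

Autoregressive models and label trees predict one of a very large number of outputs through a short sequence of local choices. They are usually trained by teacher forcing [1], where the loss sees only the logits at the prefixes of the observed output. The standard loss is the next-token cross-entropy, which for label trees is the hierarchical softmax loss [2]. It is cheap to evaluate and convex in the logits. Predictions are then made by greedy decoding or beam search.

This procedure is not consistent. A likely prefix may have only unlikely completions, so beam search can miss the most probable outputs even when the distribution has been learned exactly. Search errors are common in practice [3], and no polynomial-time decoder finds the mode of every distribution from its next-token probabilities [4]. Related failures of token-separable losses are shown in [5].

The known remedies each give up a feature of the standard procedure. Probabilistic label trees are consistent under exact search [6], which may visit the whole tree. The filter tree is consistent under greedy decoding [7], but each node is trained on examples selected by the classifiers below it. The work closest to ours is that of Zhuo et al. [8], who introduced Bayes optimality and calibration under beam search. Their method runs the beam during training and computes its targets from the current model, so it does not minimize a fixed convex risk. Other beam-aware methods also search during training [9]. Sequence-level objectives can concentrate a model on the mode [10], but they are not convex in the logits. General constructions give convex losses with linear regret bounds [11], [12], but for exact match they use a score vector as long as the list of outputs. To our knowledge, it has remained open whether any convex teacher-forced loss is consistent under beam search.

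In this paper, we construct such a loss for every tree and every beam width. The model passes a mass down the tree and splits it by a sparsemax at each node. A small additional mass enters at every node, and the loss is a hinge on the mass which reaches the reference output.

We first show that the loss is convex and defines a sparse autoregressive model. We then identify its minimum and prove that the regret of ordinary beam search on this model is at most the excess risk. Next, we show that the coupling between prefixes cannot be removed, and we bound the best possible scale of the loss from below. Finally, we give a guarantee for stochastic gradient descent.

## II. Background

### A. Prediction on a Tree

Consider a finite rooted tree whose leaves all have depth $T$. The set of leaves is $\mathcal Y$, with $K=|\mathcal Y|$. We identify nodes with prefixes and denote the root by $\varnothing$. We write $v\preceq y$ if $v$ is a prefix of $y$, and $v\prec y$ if it is a proper prefix. An internal node $v$ has a set $\mathrm{ch}(v)$ of $k_v\ge1$ children. Unary nodes allow outputs of different lengths.

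Fix a list size $1\le m<K$. For a distribution $p$ on $\mathcal Y$ and a list $D$ of at most $m$ leaves, the top-$m$ regret is
$$
\mathrm{Reg}_p(D)=\max_{|S|=m}p(S)-p(D).
$$
For $m=1$, this is the excess sequence-level zero-one risk. Here $p$ is the conditional distribution given an input, which we suppress until Section VI.

### B. Teacher Forcing and Beam Search

A model outputs a logit vector $f_v$ at each internal node. A loss $L_y(f)$ is *teacher-forced* if it depends only on $(f_v)_{v\prec y}$, and *convex* if it is jointly convex in $f$. Its risk and excess risk are
$$
J_p(f)=\sum_y p_yL_y(f),\qquad \mathcal E_p(f)=J_p(f)-\inf_gJ_p(g).
$$

Given prefix probabilities $q(v)$, beam search of width $m$ starts from $D_0=\{\varnothing\}$. The set $D_t$ consists of the $m$ most probable children of members of $D_{t-1}$, or all of them if there are fewer. Ties are broken arbitrarily, and the output is $D_T$.

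The cross-entropy is minimized at $q=p$, which can leave a large regret. Take an alphabet of $k=2m$ tokens. Give $m$ first tokens probability $(1+\delta)/(2m)$ each, followed by uniformly random tokens. Give the other $m$ probability $(1-\delta)/(2m)$ each, followed by a fixed continuation. The beam keeps the first group, and its regret is at least $(1-\delta)/2-k^{1-T}$.

### C. The Sparsemax Threshold

For $f\in\mathbb R^k$ and $\mu\in\mathbb R$, define
$$
\tau(f,\mu)=\max_{\emptyset\ne S\subseteq[k]}\frac{\sum_{a\in S}f_a-\mu}{|S|}. \tag{1}
$$
It is computed by sorting $f$. Write $s_+=\max(s,0)$. For $\mu=1$, the vector $(f-\tau)_+$ is the sparsemax of Martins and Astudillo [13]. Lee, Choi and Oh [14] derived it as the normalization at each state of a Tsallis-regularized decision process, where it gives exactly zero mass to sufficiently inferior actions. Peters et al. [15] used it in sequence models with a separate loss for each token. We treat $\mu$ as a variable which links consecutive tokens.

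## III. Nested Sparsemax Loss

### A. Notations and Properties

The notation is collected in Table I.

**Table I. Notations**

| Term | Definition |
|---|---|
| Mass added above a node | $N(v)=\sum_{a\prec v}(k_a-1)$ |
| Largest added mass | $N=\max_yN(y)$ |
| Capacity of a leaf | $C=mN+1$ |
| Mass at the root | $R=m(C-N)=(m-1)C+1$ |

Set $u(\varnothing)=R$. For an internal node $v$ and $c\in\mathrm{ch}(v)$, define
$$
\mu(v)=u(v)+k_v-1,\qquad u(c)=f_{v,c}-\tau\big(f_v,\mu(v)\big). \tag{2}
$$
The *nested sparsemax loss* is
$$
L_y(f)=\big(C-u(y)\big)_+. \tag{3}
$$
The values $u(c)$ may be negative. We do not clip them, which keeps the recursion concave.

**Lemma 1.** *The loss (3) is teacher-forced, convex, and $2T$-Lipschitz in $\|f\|_\infty$. It is unchanged when a constant is added to all entries of some $f_v$. Moreover, for every internal $v$ and $c\in\mathrm{ch}(v)$,*
$$
u(c)\le\mu(v),\qquad \sum_{c'\in\mathrm{ch}(v)}u(c')_+=\mu(v)_+. \tag{4}
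$$

The proof is in Appendix A. For $T=m=1$, the loss is a rescaling of the adversarial zero-one loss of Fathony et al. [16]. Adding mass at every node is analogous to using positive initial weights in the dual linear program of a Markov decision process [17].

### B. A Sparse Model from Integer Rounding

We now turn the logits into an autoregressive model. Set $w(\varnothing)=R$. Given the integer $w(v)$, visit the children of $v$ in decreasing order of their logits. Give child $c$ the weight $w(c)$ equal to the smaller of $\lfloor u(c)_+\rfloor$ and the part of $w(v)$ not yet assigned.

**Lemma 2.** *For every $f$ and every internal $v$, we have $\sum_{c\in\mathrm{ch}(v)}w(c)=w(v)$. At every node,*
$$
0\le w(v)\le u(v)_+,\qquad u(v)\le w(v)+N(v).
$$

The proof is in Appendix A. The added mass $k_v-1$ pays for the rounding. As a result, a prefix with positive weight has $u(v)\ge1$ at any depth.

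By Lemma 2, $q(v)=w(v)/R$ defines prefix probabilities which can be computed while descending the tree. Beam search on $q$ evaluates at most $mT$ logit vectors. For $m=1$ we have $R=1$, and the search follows the largest logit at each step. This is ordinary greedy decoding.

## IV. Optimality of Beam Search

In this section, we find the minimum of the risk and then bound the regret. Let $\lambda$ be the $m$th largest entry of $p$, and define the price of a node by
$$
\pi(v)=\min\Big\{\lambda,\ \max_{y\succeq v}p_y\Big\}.
$$
Then $\pi(\varnothing)=\lambda$ and $\pi(v)=\max_{c\in\mathrm{ch}(v)}\pi(c)$. For $c\in\mathrm{ch}(v)$, put $\Delta(c)=\pi(v)-\pi(c)\ge0$.

**Lemma 3.** *For every $f$, we have $\mathcal E_p(f)\ge G_1+G_2+G_3$, where*
$$
\begin{aligned}
G_1&=\sum_{c\ne\varnothing}\Delta(c)\,u(c)_+,\\
G_2&=\sum_y(p_y-\lambda)_+\,\big(C-u(y)\big)_+,\\
G_3&=\sum_y\pi(y)\,\big(u(y)-C\big)_+.
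\end{aligned}
$$
*The risk has a minimizer with all logits in $[0,R+N]$ and all losses $L_y$ in $[0,C]$.*

The proof is in Appendix B. The first term charges mass which moves to a lower price. The second charges a likely leaf which is not filled, and the third charges mass above capacity. Every error of the beam is paid for by one of these terms.

**Theorem 1.** *Let $D(f)$ be the output of beam search of width $m$ on $q$. For every $p$ and every $f$,*
$$
\mathrm{Reg}_p\big(D(f)\big)\le\mathcal E_p(f). \tag{5}
$$
*In particular, at every minimizer of the risk, beam search returns $m$ most probable outputs.*

The proof is in Appendix C. No gap between the probabilities is assumed. The logits at prefixes of probability zero, which teacher forcing never trains, may be arbitrary.

The proof holds for any nonnegative vector $p$. It therefore covers multi-label retrieval as in [8]. There one sums (3) over the relevant labels, $p_y$ is the marginal probability of relevance, and the left side of (5) is $m$ times the regret in precision at $m$.

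For sequences over $k$ tokens, $N=T(k-1)$. Coding the tokens in binary and searching over the bits gives $N\le T\lceil\log_2k\rceil$. For $K$ classes on a balanced binary tree, training reads $O(\log K)$ logits and prediction reads $O(m\log K)$.

Laha et al. [18], [19] proved inconsistency for broad classes of smooth, strictly concave surrogates in the related problem of learning sequential treatment rules. Our loss is piecewise linear, so those results do not apply to it.

## V. Lower Bounds for Convex Losses

### A. Separable Losses

Call a loss *separable* if $L_y(f)=\sum_v\ell_{v,y}(f_v)$, where $f_v\in\mathbb R^{d_v}$ and each $\ell_{v,y}$ is convex and real-valued. The dimensions are arbitrary, and each term may depend on the whole reference $y$. This class contains the cross-entropy, its reweighted and multi-token versions, and token-level sparsemax losses. A decoder may query nodes adaptively, and a query at $v$ reads $d_v$ numbers.

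**Theorem 2.** *Consider a separable loss whose risk has a minimizer for every distribution with full support. Consider a deterministic decoder which reads at most $Q\le K-2$ numbers and returns at most $m$ leaves. There are a distribution and an exact minimizer of its risk at which the regret is at least*
$$
\frac1{4\max\{Q+2,\ m+1\}}.
$$

The proof, given in Appendix D, adapts the subgradient argument of Ramaswamy and Agarwal [20] to adaptive queries. On a complete binary tree, separable losses thus need $2^T-1$ reads for consistency, while (3) needs at most $mT$.

### B. The Scale of the Loss

Multiplying a loss by a constant changes the constant in (5), so the size of the loss must be taken into account. Consider the complete binary tree of depth $T$ with one real logit per internal node. We say that a real-valued convex teacher-forced loss and a deterministic decoder have *scale* $B$ if

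1. inequality (5) holds for all $p$ and all logits, and
2. some bounded set of logit tables contains a minimizer for every $p$, and each $L_y$ varies by at most $B$ on this set.

By shift invariance, (3) uses one logit per binary node. It has scale $mT+1$ by Lemma 3 and Theorem 1.

Call a decoder *greedy* if it descends from the root and its choice at $v$ depends only on the logits at $v$ and its ancestors.

**Theorem 3.** *Suppose that a loss and a decoder have scale $B$.*

*(a) If $m=1$ and the decoder is greedy, then $B\ge T+1$.*

*(b) If $m\le K/4+1$, then $B\ge(m-2)/2$, even if the decoder reads all logits.*

The proof is in Appendix E. Part (a) matches our construction exactly. Part (b) shows that, for $3\le m\le K/4+1$, its scale is optimal up to a factor $O(\log K)$.

## VI. Learning by Stochastic Gradient Descent

Let $(X_i,Y_i)$ be independent examples from a fixed distribution. Let $f^\theta_{v,c}(X)=\langle\theta,\Phi(X,c)\rangle$, where $\Phi$ takes values in the unit ball of a Hilbert space.

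**Algorithm 1. Nested sparsemax training**

1. Set $\theta_1=0$.
2. For $i=1,\dots,n$, run (2) along $Y_i$, take a subgradient $g_i$ of $\theta\mapsto L_{Y_i}(f^\theta(X_i))$ at $\theta_i$, and set $\theta_{i+1}=\theta_i-\eta g_i$.
3. Return $\bar\theta=\frac1n\sum_{i=1}^n\theta_i$.

Training involves no search, and the cost of a step does not depend on $m$. Let $\mathrm{Reg}(\theta)$ and $\mathcal E(\theta)$ be the averages over $X$ of the two sides of (5).

**Theorem 4.** *For every $\theta$,*
$$
\mathbb E\,\mathrm{Reg}(\bar\theta)\le\mathcal E(\theta)+\frac{\|\theta\|^2}{2\eta n}+2\eta T^2 .
$$
*If the maps $f^\theta$ are dense in $L^1$ among integrable logit maps and $\eta=n^{-1/2}$, the expected regret tends to zero.*

The proof is in Appendix F. The term $\mathcal E(\theta)$ measures how well the features represent the optimal logits. These logits encode the best continuation of each prefix, so the work of the search is moved into learning. The model $q$ is not an estimate of $p$.

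## VII. Conclusion

We have constructed a convex teacher-forced loss under which greedy decoding and beam search are Bayes optimal, with a linear regret bound. Separable convex losses cannot be consistent without reading $K-1$ numbers. With one logit per binary node, the scale of our loss is exactly optimal for greedy decoding and within a logarithmic factor for the widths in Theorem 3. We have not determined whether this factor can be removed, or whether additional outputs at each node reduce the scale.

## Appendix

### A. Properties of the Loss and the Rounding

*Proof of Lemma 1.* By (1) and (2),
$$
u(c)=\min_{\emptyset\ne S\subseteq\mathrm{ch}(v)}\Big\{f_{v,c}-\frac1{|S|}\sum_{a\in S}f_{v,a}+\frac{u(v)+k_v-1}{|S|}\Big\}.
$$
The coefficient of $u(v)$ lies in $(0,1]$. By induction, $u(c)$ is concave in $f$ and depends only on the logits above $c$. The formula is shift invariant, and each step adds at most $2$ to the Lipschitz constant. The map $s\mapsto(C-s)_+$ is convex, nonincreasing and $1$-Lipschitz, which gives the claims about $L_y$.

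Definition (1) says that $\max_{S\ne\emptyset}\sum_{c\in S}u(c)=\mu(v)$. Taking singletons gives the first part of (4). Also allowing the empty set gives the second. ∎

*Proof of Lemma 2.* We use induction from the root, where $u=w=R$. If $w(v)=0$, all children receive zero. If $w(v)\ge1$, then $u(v)\ge w(v)$, and (4) gives
$$
\sum_c\lfloor u(c)_+\rfloor>\mu(v)-k_v\ge w(v)-1 .
$$
The left side is an integer, so all of $w(v)$ is assigned. In both cases $0\le w(c)\le u(c)_+$.

If $\mu(v)<0$, then $u(c)<0$ and the last claim is immediate. Otherwise the nonnegative numbers $u(c)_+-w(c)$ sum to $\mu(v)-w(v)\le N(v)+k_v-1$. Each is therefore at most $N(c)$. ∎

### B. The Minimum of the Risk

*Proof of Lemma 3.* We first show that, for each internal $v$,
$$
\sum_{c\in\mathrm{ch}(v)}\pi(c)u(c)\le\pi(v)\mu(v)-\sum_{c\in\mathrm{ch}(v)}\Delta(c)u(c)_+. \tag{6}
$$
If $\mu(v)\ge0$, the right side equals $\sum_c\pi(c)u(c)_+$ by (4). If $\mu(v)<0$, then every $u(c)\le\mu(v)<0$, and the left side is at most $\mu(v)\sum_c\pi(c)\le\mu(v)\pi(v)$.

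Sum (6) over $v$. The terms $\pi(v)u(v)$ at internal nodes other than the root cancel, and we obtain
$$
\sum_y\pi(y)u(y)\le\lambda R+\sum_{v\text{ internal}}(k_v-1)\pi(v)-G_1 .
$$
Now use $p_y=\pi(y)+(p_y-\lambda)_+$ and $(C-s)_+=C-s+(s-C)_+$. This gives
$$
J_p(f)=\sum_y\pi(y)\big(C-u(y)\big)+G_2+G_3\ \ge\ \Lambda+G_1+G_2+G_3, \tag{7}
$$
where $\Lambda=C\sum_y\pi(y)-\lambda R-\sum_{v\text{ internal}}(k_v-1)\pi(v)$ does not depend on $f$. Equality holds in (7) when $u\ge0$ everywhere.

It remains to construct logits with $u\ge0$ and $G_1=G_2=G_3=0$. From each internal node $v$, send $k_v-1$ units down to a most probable leaf below $v$. The price is constant along this path. Leaf $y$ receives a total $b_y\le N$.

Let $Y^*$ be a set of $m$ most probable leaves. It contains all leaves with $p_y>\lambda$, and there are at most $m-1$ of these. Since
$$
(m-1)C<R=m(C-N)\le\sum_{y\in Y^*}(C-b_y),
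$$
we can choose $r_y\in[0,C-b_y]$ for $y\in Y^*$, with sum $R$, so that $r_y=C-b_y$ whenever $p_y>\lambda$. Send $r_y$ units from the root to $y$. The price equals $\lambda$ along these paths.

Let $u^*(c)\in[0,R+N]$ be the total mass entering $c$ from its parent, and let $u^*(\varnothing)=R$. Then $\sum_{c\in\mathrm{ch}(v)}u^*(c)=u^*(v)+k_v-1$. With $f_{v,c}=u^*(c)$, induction shows that all thresholds are zero and $u=u^*$.

No mass crosses an edge with $\Delta>0$. Every leaf has mass at most $C$, with equality when $p_y>\lambda$. Hence $G_1=G_2=G_3=0$ and $\min J_p=\Lambda$, and (7) proves the lemma. ∎

### C. The Regret of Beam Search

*Proof of Theorem 1.* Let $D_+=\{y\in D(f):w(y)\ge1\}$ and $j=|D_+|$. We need two facts about the beam.

First, $u(y)\le C-1$ for every $y\notin D_+$. Indeed, either $w(y)=0$, or a prefix of $y$ was discarded in favor of $m$ nodes of at least its weight. The weights at each depth sum to $R$, so in both cases
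$$
w(y)\le\frac R{m+1}<C-N .
$$
Since $w(y)$ is an integer, Lemma 2 gives $u(y)\le w(y)+N\le C-1$.

Second, if $j<m$, then $D_+$ contains every leaf of positive weight. If a node of positive weight is ever discarded, the beam at that depth holds $m$ nodes of positive weight. Each has a child of positive weight, so the same is true at all later depths, and $j=m$.

Since $\max_{|S|=m}p(S)=m\lambda+\sum_y(p_y-\lambda)_+$, we have
$$
\mathrm{Reg}_p(D(f))\le\sum_{y\notin D_+}(p_y-\lambda)_++\sum_{y\in D_+}\big(\lambda-\pi(y)\big)+(m-j)\lambda. \tag{8}
$$
By the first fact, the first sum is at most $G_2$.

Lemma 2 gives $u(c)_+\ge w(c)=\sum_{y\succeq c}w(y)$, and the values $\Delta$ telescope along each path. Therefore
$$
\begin{aligned}
G_1+G_3&\ge\sum_yw(y)\big(\lambda-\pi(y)\big)+\sum_y\pi(y)\big(w(y)-C\big)_+\\
&=\sum_y\min\{w(y),C\}\big(\lambda-\pi(y)\big)+\lambda\sum_y\big(w(y)-C\big)_+ .
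\end{aligned}
$$
The first sum in the last line is at least the second sum in (8). If $j<m$, the second fact gives
$$
\sum_y\big(w(y)-C\big)_+\ge R-jC=(m-1-j)C+1\ge m-j .
$$
Thus (8) is at most $G_1+G_2+G_3$, and Lemma 3 completes the proof. ∎

### D. Lower Bound for Separable Losses

*Proof of Theorem 2.* Let $r=\max\{Q+2,m+1\}\le K$ and fix a set $A$ of $r$ leaves. Let $p^0$ be the average of the uniform distributions on $A$ and on $\mathcal Y$. Run the decoder on a minimizer $f$ for $p^0$. Let $V$ be the set of queried nodes and $D$ the output.

Each $f_v$ minimizes $\sum_yp^0_y\ell_{v,y}$. Hence there are subgradients $g_{v,y}\in\partial\ell_{v,y}(f_v)$ with $\sum_yp^0_yg_{v,y}=0$. The system
$$
\sum_y\nu_y=0,\qquad\sum_y\nu_yg_{v,y}=0\quad(v\in V)
$$
has at most $Q+1<r$ scalar equations. It therefore has a solution supported on $A$ with $\|\nu\|_\infty=1/(2r)$.

The distributions $p^\pm=p^0\pm\nu$ have full support, and $f_v$ remains optimal for both at every $v\in V$. By separability, we can complete these vectors to a minimizer for $p^+$ and to a minimizer for $p^-$. The decoder returns $D$ on both.

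Let $a,b\in A$ maximize and minimize $\nu$, and choose $S\subseteq A\setminus\{a,b\}$ with $|S|=m-1$. Every $m$-subset of $A$ is optimal for $p^0$, so
$$
\begin{aligned}
\mathrm{Reg}_{p^+}(D)+\mathrm{Reg}_{p^-}(D)&\ge p^+(S\cup\{a\})+p^-(S\cup\{b\})-2p^0(D)\\
&\ge\nu_a-\nu_b\ge\frac1{2r}.
\end{aligned}
$$
One of the two regrets is at least $1/(4r)$. ∎

### E. Lower Bounds on the Scale

Write $x\in\mathbb R^{K-1}$ for the logit table. Pad all lists to size $m$, which does not increase the regret. By homogeneity, (5) holds for all nonnegative weight vectors.

Let $X$ be the bounded set in the definition of scale, and choose a closed cube containing it. Let $X^*$ be the set of minimizers of $\sum_yL_y$ in this cube, and put
$$
F=\{(-L_y(x))_{y\in\mathcal Y}:x\in X^*\}.
$$
This set lies in a hyperplane $\mathcal H$ on which $\sum_yz_y$ is constant. For a node $v$, write $z(v)=\sum_{y\succeq v}z_y$. Let $\mathbf 1_S$ be the indicator vector of $S$, and let $e_y=\mathbf 1_{\{y\}}$.

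**Lemma 4.** *The set $F$ is compact and convex, with nonempty interior in $\mathcal H$, and each coordinate varies by at most $B$ on it. Each $z\in F$ comes from a unique $x\in X^*$, whose list we denote by $D(z)$. The logits $(x_a)_{a\prec v}$ are determined by $(z(a))_{a\preceq v}$. In addition:*

*(Exchange) If $z\in F$ and $|S|=m$, then $z-\mathbf 1_{D(z)}+\mathbf 1_S\in F$.*

*(Gluing) A point $z\in\mathcal H$ lies in $F$ if, for each leaf $y$, some point of $F$ has the same totals $(z(a))_{a\preceq y}$.*

*Proof.* Put $\zeta(x)=(-L_y(x))_y$. The set $X^*$ is compact and convex. The concave functions $\zeta_y$ have a constant sum on it, so each is affine there. Thus $F$ is compact and convex.

Fix $x\in X^*$ and $\nu\in\mathbb R^K$. For small $\epsilon>0$, let $x_\epsilon\in X$ minimize the risk for the weights $\mathbf 1+\epsilon\nu$. Since $\langle\mathbf 1,\zeta(x_\epsilon)\rangle\le\langle\mathbf 1,\zeta(x)\rangle$, inequality (5) gives
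$$
\langle\nu,\zeta(x_\epsilon)-\zeta(x)\rangle\ge\max_{|S|=m}\langle\nu,\mathbf 1_S-\mathbf 1_{D(x)}\rangle\ge0. \tag{9}
$$
Taking $\nu=\pm e_y$ shows that $\zeta_y(x)$ lies between the infimum and the supremum of $\zeta_y$ on $X$. This gives the bound $B$.

As $\epsilon\to0$, a subsequence of $x_\epsilon$ converges to a point of $X^*$. Hence (9) shows that no linear functional separates $\zeta(x)-\mathbf 1_{D(x)}+\mathbf 1_S$ from $F$. This is the exchange property.

The exchange property implies that $F$ has dimension $K-1$. So $X^*$ has nonempty interior, and the restriction of $\zeta$ to it extends to an affine bijection $A:\mathbb R^{K-1}\to\mathcal H$.

For a node $v$, let $\Psi_v$ be the maximum of $-\sum_{y\succeq v}L_y$ over the logits at and below $v$, within the cube. By teacher forcing, $\Psi_v$ is a function of $(x_a)_{a\prec v}$. For $x$ in the cube,
$$
\Psi_\varnothing+\sum_yL_y(x)=\sum_{v\text{ internal}}\big(\Psi_v-\Psi_{v0}-\Psi_{v1}\big). \tag{10}
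$$
Each summand is nonnegative and depends only on $(x_a)_{a\preceq v}$. A point of the cube lies in $X^*$ exactly when all summands vanish.

It follows that $(Ax)(v)=\Psi_v$ on $X^*$. Since $X^*$ has interior, the affine function $(Ax)(v)$ involves only $(x_a)_{a\prec v}$. If $v$ has depth $t$, the $t$ totals $z(a)$ with $\varnothing\ne a\preceq v$ vary independently on $\mathcal H$ and are affine functions of these $t$ logits. They therefore determine the logits.

Finally, under the gluing hypothesis, $A^{-1}z$ agrees along each path with a point of $X^*$. It lies in the cube and all summands of (10) vanish, so $z\in F$. ∎

*Proof of Theorem 3(a).* By Lemma 4, a greedy choice at $v$ depends only on $(z(a))_{a\preceq v0}$. We prove the following claim by induction on $T$. If a nonempty compact convex set with constant coordinate sum has the gluing property, and the exchange property for such a decoder, then some coordinate varies by at least $T+1$.

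The total $\xi=z(0)$ of the left subtree ranges over an interval $I$. Let $I_a$ be the part of $I$ on which the decoder moves to child $a\in\{0,1\}$. By exchange, $\max I\in I_0$ and $\min I\in I_1$. The closures of $I_0$ and $I_1$ therefore share a point $\xi^*$.

If $T=1$, exchange gives $I_0-1\subseteq I$ and $I_1+1\subseteq I$. Hence $\xi^*\pm1\in I$, as required.

Let $T>1$. By gluing, the section of $F$ at $\xi$ is a product $F_0(\xi)\times F_1(\xi)$ over the two subtrees. For $\xi\in I_a$, the factor $F_a(\xi)$ satisfies the hypotheses at depth $T-1$. It thus has a coordinate which varies by at least $T$. Let $\xi\to\xi^*$ within $I_a$ and pass to a subsequence. By compactness, some coordinate $y_a$ varies by at least $T$ on $F_a(\xi^*)$.

Choose $z$ in the section at $\xi^*$ which maximizes both $z_{y_0}$ and $z_{y_1}$. The decoded leaf $d$ differs from one of these leaves, say $y_a$. Then $z-e_d+e_{y_a}\in F$, so this coordinate varies by at least $T+1$ on $F$. ∎

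*Proof of Theorem 3(b).* We may assume $m\ge3$. Put $n=m-1\le K/4$. Partition the leaves into $n$ subtrees, called blocks, with at least four leaves each. Choose a leaf $s_j$ in block $j$, and let $S=\{s_1,\dots,s_n\}$. Let $h=\max_F\langle\mathbf 1_S,z\rangle$, and let $F_S$ be the face where this maximum is attained. Write $z^{(j)}$ for the restriction of $z$ to block $j$, and $U_j=\{z^{(j)}:z\in F\}$.

If $z\in F$ and $\langle\mathbf 1_S,z\rangle>h-1$, exchange forces $D(z)\supseteq S$. Then $D(z)=S\cup\{d\}$ for a single further leaf $d$.

*Step 1. If $z\in\mathcal H$, $\langle\mathbf 1_S,z\rangle=h$ and $z^{(j)}\in U_j$ for all $j$, then $z\in F_S$.*

Suppose $z\notin F$. Take a point $z'$ in the relative interior of $F$ with $\langle\mathbf 1_S,z'\rangle>h-1$. Let $z''$ be the last point of $F$ on the segment from $z'$ to $z$. By gluing, there is a leaf $y$ for which the path totals of $z''$ lie on the boundary of the set of path totals of $F$.

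A supporting functional there gives a nonconstant vector $\nu$ which is a linear combination of indicators of subtrees containing $y$. The point $z''$ maximizes $\langle\nu,\cdot\rangle$ on $F$. Since $z'$ is interior, $\langle\nu,z\rangle>\max_F\langle\nu,\cdot\rangle$.

By exchange, $D(z'')$ consists of $m$ largest entries of $\nu$. On each block not containing $y$, the vector $\nu$ is constant, and that block has a leaf in $D(z'')$ and a leaf outside it. This constant must be the $m$th largest entry of $\nu$. Subtracting it from all entries does not affect comparisons on $\mathcal H$ and leaves a vector supported on one block $j$. This vector separates $z^{(j)}$ from $U_j$, a contradiction.

*Step 2. There is $z\in F_S$ such that each block $j$ has a leaf $d_j\ne s_j$ with $(z-e_{d_j})^{(j)}\in U_j$.*

Let $P_j\subseteq F_S$ be the closed set of points with this property for block $j$. Suppose the intersection of these sets is empty. Put $\delta_j(z)=\min\{1,\mathrm{dist}(z,P_j)\}$, with value $1$ if $P_j$ is empty. Let $\nu(z)$ be the vector equal to $\delta_j(z)$ on block $j$.

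By Brouwer's theorem, the map $z\mapsto\mathrm{Proj}_{F_S}(z+\nu(z))$ has a fixed point $z$ in $F_S$. This point maximizes $\langle\nu(z),\cdot\rangle$ on $F_S$. Write $D(z)=S\cup\{d\}$, with $d$ in block $j$. By exchange, a unit can be moved from $d$ to any leaf outside $S$ in another block. Thus $z\in P_j$ and $\delta_j(z)=0$. Some $\delta_i(z)$ is positive, and moving the unit into block $i$ contradicts maximality.

*Step 3. The units found in Step 2 can be collected on two leaves.*

Fix distinct leaves $a,b\ne s_1$ in block $1$, and start from the point of Step 2. For $j=2,\dots,n$, update the current point $z\in F_S$ as follows. Some $c\in\{a,b\}$ is not in $D(z)$. Exchange gives $z-e_{s_2}+e_c\in F$, so $(z+e_c)^{(1)}\in U_1$. Block $j$ has not yet been changed, so Step 1 gives $z+e_c-e_{d_j}\in F_S$. Take this as the new point.

After these $m-2$ updates, one of the coordinates $a,b$ has increased by at least $(m-2)/2$. By Lemma 4, $B\ge(m-2)/2$. ∎

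### F. Convergence of Stochastic Gradient Descent

*Proof of Theorem 4.* By Lemma 1, the loss is convex and $2T$-Lipschitz in $\theta$, so $\|g_i\|\le2T$. As in the standard analysis of online gradient descent [21], expanding $\|\theta_{i+1}-\theta\|^2$ and summing gives
$$
\sum_{i=1}^n\langle g_i,\theta_i-\theta\rangle\le\frac{\|\theta\|^2}{2\eta}+2\eta T^2n .
$$
The iterate $\theta_i$ is independent of $(X_i,Y_i)$. Taking expectations and using convexity gives
$$
\mathbb E\,\mathcal E(\bar\theta)\le\mathcal E(\theta)+\frac{\|\theta\|^2}{2\eta n}+2\eta T^2 .
$$
Theorem 1 then gives the first claim.

The minimizer in Lemma 3 is bounded and can be chosen as a function of the ordering of the entries of $p$, including ties. It is therefore measurable in the input. Density and the Lipschitz bound give $\inf_\theta\mathcal E(\theta)=0$, which proves the second claim. ∎

## References

[1] R. J. Williams and D. Zipser, "A learning algorithm for continually running fully recurrent neural networks," *Neural Computation*, 1989.

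[2] F. Morin and Y. Bengio, "Hierarchical probabilistic neural network language model," in *AISTATS*, 2005.

[3] F. Stahlberg and B. Byrne, "On NMT search errors and model errors: Cat got your tongue?" in *EMNLP*, 2019.

[4] J. Trauger and A. Tewari, "On next-token prediction in LLMs: How end goals determine the consistency of decoding algorithms," arXiv preprint, 2025.

[5] C. Corro, "On the inconsistency of separable losses for structured prediction," arXiv:2301.10810, 2023.

[6] M. Wydmuch, K. Jasinska, M. Kuznetsov, R. Busa-Fekete, and K. Dembczyński, "A no-regret generalization of hierarchical softmax to extreme multi-label classification," in *NeurIPS*, 2018.

[7] A. Beygelzimer, J. Langford, and P. Ravikumar, "Error-correcting tournaments," in *ALT*, 2009.

[8] J. Zhuo, Z. Xu, W. Dai, H. Zhu, H. Li, J. Xu, and K. Gai, "Learning optimal tree models under beam search," in *ICML*, 2020.

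[9] R. Negrinho, M. Gormley, and G. Gordon, "Learning beam search policies via imitation learning," in *NeurIPS*, 2018.

[10] C. Shao, Z. Ma, M. Zhang, and Y. Feng, "Beyond MLE: Convex learning for text generation," in *NeurIPS*, 2023.

[11] R. Frongillo and B. Waggoner, "Surrogate regret bounds for polyhedral losses," in *NeurIPS*, 2021.

[12] Y. Cao, H. Bao, L. Feng, and B. An, "Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses," in *NeurIPS*, 2025.

[13] A. Martins and R. Astudillo, "From softmax to sparsemax: A sparse model of attention and multi-label classification," in *ICML*, 2016.

[14] K. Lee, S. Choi, and S. Oh, "Sparse Markov decision processes with causal sparse Tsallis entropy regularization for reinforcement learning," *IEEE Robotics and Automation Letters*, 2018.

[15] B. Peters, V. Niculae, and A. Martins, "Sparse sequence-to-sequence models," in *ACL*, 2019.

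[16] R. Fathony, A. Liu, K. Asif, and B. Ziebart, "Adversarial multiclass classification: A risk minimization perspective," in *NeurIPS*, 2016.

[17] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[18] N. Laha, A. Sonabend-W, R. Mukherjee, and T. Cai, "Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss," *Annals of Statistics*, 2024.

[19] N. Laha, N. Chapagain, V. Cicherski, and A. Sonabend-W, "On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage," arXiv:2505.17285, 2025.

[20] H. G. Ramaswamy and S. Agarwal, "Convex calibration dimension for multiclass loss matrices," *Journal of Machine Learning Research*, 2016.

[21] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.
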